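\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{supplemma}{Supp. Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Grid}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\BC}{\textsc{Bayes-CPACE}}

\title{The Limits of Belief Covering: Sharp Exponents for PAC Exploration\\ in Continuous Bayes-Adaptive Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
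\maketitle

\begin{abstract}
\BC{} explores a continuous Bayes-Adaptive Markov Decision Process (BAMDP) by covering its reachable beliefs. With $M$ latent models, the cover can have size $\epsilon^{-(M-1)}$. We determine how far this factor can be reduced by any algorithm that, like \BC{}, receives the exact posterior along its own trajectory. For a static latent variable the answer is $2^M$ up to polynomial factors, and the base $2$ cannot be lowered even at constant accuracy. If the latent variable may change, the answer for fixed $M$ is $\epsilon^{-M/2\pm O(1)}$, roughly the square root of the cover. One known deterministic change already forces this rate. The lower bounds hold even when the rewards and the optimal Q-functions of all latent models are known, only one transition is unknown, and the latent variable is revealed after every episode.
\end{abstract}

\section{Introduction}

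An agent that faces one of $M$ possible models often has a filter that reports how likely each model is. A natural way to learn is then to append this belief to the state and explore the resulting MDP. Lee, Choudhury, Hou and Srinivasa~\cite{bcpace} gave this approach a Probably Approximately Correct (PAC) guarantee in continuous spaces. For a fixed discount factor, their algorithm \BC{} has sample complexity $\tilde O(\mathcal N/\epsilon^3)$, where $\mathcal N$ is a covering number of the reachable state-belief-action space.

The beliefs can contribute a factor $\epsilon^{-(M-1)}$ to $\mathcal N$. There are reasons to hope that this factor is unnecessary. The value function is convex in the belief, the whole belief MDP is generated by only $M$ models, and with finitely many states polynomially many episodes suffice once the model is revealed in hindsight~\cite{kwon}.

We show that part of the factor can be removed and the rest cannot. Our lower bounds rest on the following observation:
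\begin{quote}
A posterior shows only one projection of the likelihood vector, and the current belief determines which one. A sensor can be unusually valuable at one belief and look ordinary from almost all the others.
\end{quote}

Our contributions are these:
\begin{enumerate}
\item For a static latent variable, $\Omega(2^M/\sqrt M)$ episodes are necessary at accuracy $\Theta(M^{-3/2})$ (Theorem~\ref{thm:parity}). Every base below $2$ is ruled out already at some constant accuracy (Theorem~\ref{thm:code}).
\item If the latent variable changes once, by a known deterministic map, $\tilde\Omega(\epsilon^{-(M-4)/2})$ episodes are necessary for fixed $M$ (Theorem~\ref{thm:merge}). Lee et al.\ mention deterministic changes as a direct extension of their setting.
\item Both rates are attained up to polynomial factors (Theorems~\ref{thm:static} and~\ref{thm:maxplus}).
\end{enumerate}

\section{Preliminaries}

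We first fix the model and the learner's access to it, and then review earlier work.

\subsection{Bayes-Adaptive Markov Decision Process}

A BAMDP has states $S$ and actions $A$, both possibly continuous, and a set $\Phi$ of $M$ latent values. An episode starts at a state $s_1$ with a fresh hidden $\phi\sim b_1$ and lasts $H$ steps. The step index is part of the state. The unknown kernel $P(\cdot\mid s,\phi,a)$ is the law of the next state and next latent value. The BAMDP is \emph{static} if the latent value never changes within an episode. The rewards $R(s,\phi,a)\ge0$ are known, and they sum to at most $1$ along any trajectory from any starting point.\footnote{A normalized discounted problem reduces to this form by truncation. Conversely, take $\gamma=1-1/H$ and multiply the reward at step $h$ by $\gamma^{H-h}$. Every initial value is then multiplied by $\gamma^{H-1}\ge1/e$, so our lower bounds carry over to discounted problems.}

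The Bayes estimator $b'=\tau(b,s,a,s')$ returns the posterior of the current latent value. A policy is a possibly randomized rule that chooses actions from the states, beliefs and actions seen so far in the episode. It is \emph{$\epsilon$-optimal} if $V^\pi(s_1,b_1)\ge V^*(s_1,b_1)-\epsilon$, where $V^*$ is the Bayes-optimal value. All maps and action selections are assumed measurable.

\begin{definition}[Belief Learner]
In episode $k$, a belief learner chooses a policy $\pi_k$ based on earlier episodes and runs it. It observes the states $s_h$ and the exact beliefs $b_{h+1}=\tau(b_h,s_h,a_h,s_{h+1})$. It has no other access to $P$ or $\tau$.
\end{definition}

\begin{definition}[Required Episodes]\label{def:requires}
A class of BAMDPs \emph{requires $K$ episodes at accuracy $\epsilon$} if for every belief learner there is a member on which, with probability at least $1/2$, none of $\pi_1,\dots,\pi_K$ is $\epsilon$-optimal. This must hold even if the learner knows the class, is given the optimal Q-functions $Q(s,\phi,a)$ of the latent MDPs, and is told the initial latent value after each episode.
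\end{definition}

Such a class gives a lower bound both on the number of suboptimal episodes and on the time needed to return a good policy. Our algorithms use neither the latent Q-functions nor the revealed latent values. They return a policy after a fixed number of episodes, and can follow it from then on.

\subsection{Comparison of Belief Feedback vs Likelihood Access}

\BC{} calls $\tau$ once per transition, on its current belief. Its best-case upper bound and known latent initialization use the latent Q-functions. Definition~\ref{def:requires} therefore covers it with all of its enhancements, as well as any other reinforcement learning algorithm run on the belief MDP.

A learner that may also apply $\tau$ to beliefs of its own choice can recover the entire likelihood vector of a transition, up to scale. This is essentially the access used by likelihood-weighted planners~\cite{lim}. Our lower bounds do not apply to it.

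\subsection{Related Work}

Covering numbers of reachable beliefs were proposed as a complexity measure for planning by Hsu, Lee and Rong~\cite{hsu}, and for learning by Zhang, Littman and Chen~\cite{zhang}. \BC{} is the closest earlier upper bound to ours.

Static BAMDPs are also called latent MDPs. Kwon et al.~\cite{kwon} proved a lower bound exponential in $M$ for learners with no filter. Their instances have few states, and they show that all such instances become polynomially learnable when $\phi$ is revealed in hindsight. With hindsight, Zhou, Wang and Du~\cite{zhou} proved a lower bound linear in $M$. Lee, Agarwal, Dann and Zhang~\cite{hindsight} proved one linear in the number of observations, which is the cost of learning what each observation means. An exact filter removes that cost. We know of no earlier lower bound superpolynomial in $M$ for a learner that is given exact beliefs.

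Several of our tools are borrowed. Randomly relabeling observations is standard in rich-observation lower bounds~\cite{song,amortila}. Locally uniform systems of linear equations come from proof complexity~\cite{grigoriev}, and the quadratic scoring rule is Brier's~\cite{brier}. Theorem~\ref{thm:merge} hides a direction in a Gaussian as in~\cite{dks}, and is similar in spirit to the ReLU bandit bound of~\cite{dong}. The half-dimension exponent is classical for approximating convex bodies~\cite{dudley} and appears in max-plus methods for known dynamics~\cite{fleming,gaubert}. Our algorithms use the batched updates of delayed Q-learning~\cite{strehl}, a telescoping argument in the style of~\cite{jin}, and optimistic elimination~\cite{jiang}. Table~\ref{tab:summary} summarizes the resulting rates.

\begin{table}[h]
\centering
\begin{tabular}{lcc}\toprule
 & \textbf{Static latent} & \textbf{Changing latent}\\\midrule
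\BC{}~\cite{bcpace} & $\epsilon^{-M}$ & $\epsilon^{-M}$\\
Upper bound (this paper) & $2^M$ & $\epsilon^{-M/2}$\\
Lower bound (this paper) & $2^M$ & $\epsilon^{-M/2}$\\\bottomrule
\end{tabular}
\caption{Worst-case episodes for belief learners, up to polynomials of fixed degree in $M$, $H$, $1/\epsilon$ and the state-action covering number. Entries involving $\epsilon$ hold $M$ and $H$ fixed.}
\label{tab:summary}
\end{table}

\section{Hidden Sensors: The Cost of Exploration in Belief Space}

We reduce all three lower bounds to one lemma about a single unknown transition, and then give the matching algorithms. Full proofs are in the supplementary material.

\subsection{Definitions and Assumptions}

\begin{assumption}[State-Action Cells]\label{ass:cells}
The learner knows a partition of the state-action pairs into $N$ cells, each within a single step. For every $\phi$ and all $(s,a),(\tilde s,\tilde a)$ in one cell,
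\[
|R(s,\phi,a)-R(\tilde s,\phi,\tilde a)|+\|P(\cdot\mid s,\phi,a)-P(\cdot\mid\tilde s,\phi,\tilde a)\|_1\le\rho .
\]
\end{assumption}

Under the Lipschitz assumption of~\cite{bcpace}, cells of diameter $\rho/(L_R+L_P)$ qualify, so $N$ is a covering number that does not involve beliefs. Our hard instances have $\rho=0$. They satisfy that assumption with $L_R=1$ and $L_P=2$ when distinct cells are placed at distance at least $1$.

We work with unnormalized beliefs $x\in\R_+^\Phi$ and write $x\circ w$ for the entrywise product. Call $W(s,x)$ \emph{regular} if $W(s,x)=\sup_{\alpha\in\Lambda_s}\ip{\alpha}{x}$ for nonempty sets $\Lambda_s\subseteq[0,1]^\Phi$. A regular function is convex, homogeneous, monotone and $1$-Lipschitz in $x$ for the $\ell_1$ norm. Let $P_{s'}$ be the matrix whose $(\phi',\phi)$ entry is the density of $(s',\phi')$ given $(s,\phi,a)$, with respect to any dominating measure on states. With $R(s,x,a)=\sum_\phi x(\phi)R(s,\phi,a)$, the Bellman operator is
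\[
\T W(s,x,a)=R(s,x,a)+\int W(s',P_{s'}x)\,ds' .
\]
Let $C(s)$ be the set of cells that meet $\{s\}\times A$. For a function $f(z,x)$ of cells $z$, put $V_f(s,x)=\max_{z\in C(s)}f(z,x)$, with value $0$ after step $H$. Finally, let $f^*(z,x)=\sup_{(s,a)\in z}Q^*(s,x,a)$.

\begin{lemma}[Regular Values]\label{lem:regular}
The functions $V^*$, $Q^*$ and $f^*$ are regular. If $W$ is regular, $\T W(s,x,a)$ varies by at most $\rho\|x\|_1$ as $(s,a)$ ranges over a cell. For $(s,a)\in z$,
\[
0\le f^*(z,x)-Q^*(s,x,a)\le\rho\|x\|_1,\qquad |f^*(z,x)-\T V_{f^*}(s,x,a)|\le\rho\|x\|_1 .
\]
\end{lemma}

The PAC theorem of~\cite{bcpace} asks only for a Lipschitz value function, so our instances are within its scope. We do not impose belief contraction, which is used there as a sufficient condition for Lipschitz continuity.\footnote{In a static BAMDP, contraction leaves at most $M+1$ reachable beliefs. Let $\ell$ be a likelihood vector. If $0<\ell_j<\ell_i$, the update has slope $\ell_i/\ell_j>1$ at the vertex $e_j$ along the edge towards $e_i$. If $\ell_k=0<\ell_i,\ell_j$ with $i\neq j$, it sends beliefs arbitrarily close to $e_k$ to both $e_i$ and $e_j$. So contraction forces $\ell$ to be constant or to have one nonzero entry.}

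\subsection{Construction}\label{sec:construction}

To \emph{abort} an episode is to move to a sink state with no further reward.

\begin{definition}[Sensing Problem]
A sensing problem is a BAMDP with three phases.
\begin{enumerate}
\item \emph{Screening.} For a fixed number of steps, the state is determined by the actions unless the episode aborts. The abort probabilities are known and may depend on $\phi$. Only action sequences in a finite set $\U$ can avoid an abort, and they all lead to the same state.
\item \emph{Sensing.} Under any action, the next state $s'\in[0,1)$ has density $\ell_\phi(s')$. A known map is applied to the latent value in the same step. In a static problem it is the identity.
\item \emph{Decision.} A known finite process follows, which treats all points of $[0,1)$ alike. All reward is paid in this phase.
\end{enumerate}
\end{definition}

Only the \emph{sensor} $\ell$ is unknown, and the latent Q-functions do not depend on it. The \emph{law} of the sensor is the distribution $\mu$ of $\ell(s')\in\R_+^\Phi$ for uniform $s'$. Its mean is the all-ones vector. Let $J_\mu(u)$ be the best value of a policy that screens with $u\in\U$. Let $D_\mu(u)$ be the joint distribution of the initial latent value and the belief after sensing, given that screening with $u$ does not abort. Both depend on the sensor only through $\mu$.

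\begin{lemma}[Hidden Sensor]\label{lem:hidden}
Fix the screening and decision phases. Let ``near'' be a symmetric relation on $\U$ in which each sequence is near at most a fraction $\nu$ of $\U$. Suppose that $\mu_0$ and $(\mu_v)_{v\in\U}$ are sensor laws such that, whenever $u$ is not near $v$,
\[
\text{(a)}\quad J_{\mu_v}(u)\le J_{\mu_v}(v)-2\epsilon,\qquad\qquad
\text{(b)}\quad \mathrm{TV}\big(D_{\mu_v}(u),D_{\mu_0}(u)\big)\le\nu .
\]
Then the class of sensing problems whose sensor has one of the laws $\mu_v$ requires $\lfloor1/(10\nu)\rfloor$ episodes at accuracy $\epsilon$.
\end{lemma}

Two of our three bounds use the following \emph{guessing problem}. Let $d=M-1$, $\Phi=\{0,\dots,d\}$, $A=\{0,\dots,q\}$ and
\[
\U=\Big\{u\in A^d:\ \sum\nolimits_i u_i=\sigma_1,\ \sum\nolimits_i u_i^2=\sigma_2\Big\}.
\]
The prior is $b_1(0)=c\sigma_1/q$ and $b_1(i)=c$ for $i\ge1$, so that $c\ge1/(2d)$. At step $i\le d$ the agent plays $u_i$, and the state records the two running sums. The episode aborts if they can no longer be completed to $(\sigma_1,\sigma_2)$. Otherwise it aborts with probability $1-u_i/q$ if $\phi=i$, and continues if $\phi\ne i$.

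The sensor has $\ell_0=1$ and $\ell_i=1+g_i$, where $g\in[-1,1]^d$ has mean zero. The decision phase is one guess of whether $\phi=0$, with reward $1$ if correct. Thus $H=M+1$ and $N=O(M^3q^4)$. For $q=1$ the two sums coincide and $N=O(M^2)$.

After sensing, the two answers have unnormalized weights $c\sigma_1/q$ and $c(\sigma_1+\ip ug)/q$. Taking the larger and using $\E g=0$ gives $J_\mu(u)=\frac cq\big(\sigma_1+\frac12\E_\mu|\ip ug|\big)$. Condition (a) therefore follows from
\begin{equation}\label{eq:gap}
\E_{\mu_v}|\ip vg|-\E_{\mu_v}|\ip ug|\ \ge\ 8dq\epsilon .
\end{equation}

\subsection{Analysis of Sample Complexity}

We begin with static BAMDPs. Here the posterior hides the likelihoods of models that have already been ruled out.

\begin{theorem}[Static Lower Bound]\label{thm:parity}
Let $M\ge4$ and let $k$ be even with $2\le k\le(M+1)/2$. A class of static BAMDPs with two actions, $H=M+1$ and $N=O(M^2)$ requires $\lfloor\frac1{10}\binom{M-1}{k}\rfloor$ episodes at accuracy $M^{-3/2}/8$. For the best $k$ this is $\Omega(2^M/\sqrt M)$.
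\end{theorem}

The agent keeps $k$ of the models $1,\dots,d$ alive. The sensor satisfies a parity constraint on one secret $k$-set, which raises the value of that set and is invisible from every other. With a smaller $k$, the bound is almost linear in the number of reachable beliefs.

\begin{corollary}[No Smaller Power of the Cover]\label{cor:cover}
Let $B$ be the number of reachable beliefs, and fix $\lambda\in(0,1)$. No belief learner returns an $\epsilon$-optimal policy with probability $2/3$ within $\poly(M,N,H,1/\epsilon)\,B^{1-\lambda}$ episodes on all static BAMDPs with $\rho=0$.
\end{corollary}

The accuracy in Theorem~\ref{thm:parity} shrinks with $M$. The next result shows that this is not the source of the difficulty.

\begin{theorem}[Constant Accuracy]\label{thm:code}
For every $\lambda\in(0,1/2)$ there is $\epsilon>0$ such that, for infinitely many $M$, a class of static BAMDPs with $H,N=O_\lambda(M)$ requires at least $2^{(1-2\lambda)M}$ episodes at accuracy $\epsilon$.
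\end{theorem}

Here the single parity is replaced by a linear code. The decision phase pays the agent to report its posterior truthfully, and a few extra latent models test whether the report is close to a codeword.

When latent values merge, the posterior shows only one linear combination of the likelihoods. A valuable belief can then be hidden among much closer neighbors.

\begin{theorem}[One Deterministic Change]\label{thm:merge}
Let $M\ge5$ and $0<\epsilon<1/2$. A class of BAMDPs with $H=M+1$ and $N=O(M+\epsilon^{-2})$, in which the latent value changes once by a known deterministic map, requires
\[
\left\lfloor\frac1{10M^2}\left(\frac{10^{-6}}{\epsilon M^3\log^{3/2}(1/\epsilon)}\right)^{(M-4)/2}\right\rfloor
\]
episodes at accuracy $\epsilon$.
\end{theorem}

The sensor is a Gaussian whose density oscillates in a secret direction. An oscillation of frequency $\omega$ adds value of order $\omega^{-2}$ and is visible only within an angle of about $1/\omega$. The learner must therefore search at resolution about $\sqrt\epsilon$.

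\subsection{Analysis of Matching Algorithms}

In a static BAMDP, dividing the new belief by the old one gives the likelihood ratios of all models that still have appreciable probability. One sample can thus be reused on a whole face of the belief simplex, and there are fewer than $2^M$ faces.

\begin{theorem}[Static Upper Bound]\label{thm:static}
Let $\epsilon,\delta\in(0,1)$. On static BAMDPs with $\rho\le\epsilon/(180H^2)$, a belief learner returns an $\epsilon$-optimal policy with probability at least $1-\delta$ after $2^M\poly(M,N,H,1/\epsilon,\log(1/\delta))$ episodes.
\end{theorem}

If the latent value changes, we use convexity alone. Put $\eta=\epsilon/(5H)$ and
\[
\Grid=\Big\{p\in\tfrac{\sqrt\eta}{M}\mathbb Z_{\ge0}^M:\ \|p\|_1\le2\Big\},\qquad \psi_p(b)=\tfrac M2\|b-p\|_2^2 .
\]
Algorithm~\ref{alg:maxplus} stores one number $m(z,p)$ for each cell and grid point. Its value estimate is
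\begin{equation}\label{eq:estimate}
\tilde V(s,b)=\max_{z\in C(s),\,p\in\Grid}\big[m(z,p)-\psi_p(b)\big],
\end{equation}
with $\tilde V=0$ after step $H$.

\begin{algorithm}[h]
\caption{Max-plus exploration}\label{alg:maxplus}
\begin{algorithmic}[1]
\Require batch size $n$, number of episodes $K$
\State Set every $m(z,p)\gets5M$ and give every pair $(z,p)$ an empty batch
\For{$k=1,\dots,K$}
\For{$h=1,\dots,H$}
\State Let $(z_h,p_h)$ attain \eqref{eq:estimate} at $(s_h,b_h)$, and play $a_h$ with $(s_h,a_h)\in z_h$
\State Add $y_h=R(s_h,b_h,a_h)+\tilde V(s_{h+1},b_{h+1})+\psi_{p_h}(b_h)$ to the batch of $(z_h,p_h)$
\EndFor
\State For each batch of size $n$, set its $m(z,p)$ to the batch mean plus $3\eta$, and empty it
\EndFor
\State \textbf{Return} the uniform mixture of the $K$ policies played
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Square-Root Upper Bound]\label{thm:maxplus}
Let $\epsilon,\delta\in(0,1)$ and $\rho\le\epsilon/(5H)$, and allow arbitrary stochastic changes of the latent value. For a suitable $n$, Algorithm~\ref{alg:maxplus} returns an $\epsilon$-optimal policy with probability at least $1-\delta$ after
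\[
K=O\left(\frac{M^2H^2N}{\epsilon^3}\Big(\frac{405H}{\epsilon}\Big)^{M/2}\log\frac{2MNH}{\epsilon\delta}\right)
\]
episodes.
\end{theorem}

\section{Discussion}

For belief learners, the worst-case belief factor of \BC{} can be reduced to $2^M$ in the static case and to about its square root in general. Up to polynomial factors, neither can be reduced further.

The latent change in Theorem~\ref{thm:merge} merges models whose differences no longer affect any reward or transition, so it is irrelevant to planning. Yet without it the same instances are static, and Theorem~\ref{thm:static} learns them in $2^M\poly(M,1/\epsilon)$ episodes. A filter that discards distinctions irrelevant to control can therefore slow learning by an arbitrarily large power of $1/\epsilon$.

We have not optimized the polynomial factors, and the additive constant in the exponent $M/2\pm O(1)$ remains open. Theorem~\ref{thm:static} bounds only the number of episodes; its algorithm searches an exponentially large class. Finally, the static lower bounds use beliefs with zero entries, which is how they prevent the reuse of samples.

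\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{lem:regular}}

Regularity is the classical $\alpha$-vector representation~\cite{sondik}. A policy based on states and actions has value $\ip\alpha x$, where $\alpha(\phi)\in[0,1]$ is its return from latent value $\phi$. Each of $V^*$, $Q^*$ and $f^*$ is a supremum of such values.

For two pairs in one cell, $|W(s',P_{s'}x)-W(s',\tilde P_{s'}x)|\le\|(P_{s'}-\tilde P_{s'})x\|_1$. Integrating and applying Assumption~\ref{ass:cells} bounds the variation of $\T W$. Since $Q^*=\T V^*$, the bounds on $f^*-Q^*$ follow. They imply $0\le V_{f^*}-V^*\le\rho\|x\|_1$, and hence $0\le\T V_{f^*}-Q^*\le\rho\|x\|_1$. So $f^*$ and $\T V_{f^*}$ both lie in $[Q^*,Q^*+\rho\|x\|_1]$. \qed

\subsection{Proof of Lemma~\ref{lem:hidden}}

Let $K=\lfloor1/(10\nu)\rfloor$ and assume $K\ge1$. We show that a good policy must locate $v$, that the raw states carry no information, and that the beliefs carry too little.

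\paragraph{A good policy locates $v$.}
A policy $\pi$ determines a distribution over the screening sequence it plays in the absence of an abort. This distribution does not depend on the sensor. For any sensor of law $\mu_v$, the value of $\pi$ is at most $\E_{u\sim\pi}J_{\mu_v}(u)$, where $J=0$ outside $\U$, and the optimal value is $\max_uJ_{\mu_v}(u)$. Some $u\in\U$ is not near $v$, so (a) gives $J_{\mu_v}(v)\ge2\epsilon$. Hence every sequence that is not near $v$, inside or outside $\U$, loses at least $2\epsilon$. An $\epsilon$-optimal policy must therefore give probability at least $1/2$ to sequences near $v$. We say that such a policy \emph{finds} $v$.

\paragraph{Hiding the states.}
For each $v$, choose a measurable $\Gamma_v:[0,1)\to\R_+^\Phi$ that maps the uniform distribution to $\mu_v$. Put $I=10K^2$ and write $s'=(j+y)/I$ with $j\in\{0,\dots,I-1\}$ and $y\in[0,1)$. Draw $v\in\U$ and offsets $o_0,\dots,o_{I-1}\in[0,1)$ independently and uniformly, and set
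\[
\ell(s')=\Gamma_v(y+o_j\bmod1).
\]
For every choice of offsets, this sensor has law $\mu_v$.

Under latent value $\phi$, the sensing step can be generated as follows. Draw $j$ uniformly, independently draw $\omega$ with density $\Gamma_v(\omega)_\phi$, and put $y=\omega-o_j\bmod1$. The new belief is determined by the screening sequence and $\Gamma_v(\omega)$.

Draw the indices $j$ for all $K$ episodes in advance. They are distinct except with probability at most $K^2/I=1/10$, and then no offset is used twice. So with failure probability at most $1/10$, the run can be coupled to an \emph{ideal run} in which the offsets are redrawn before every episode. In the ideal run, $s'$ is uniform and independent of $\phi$, $\omega$ and the past. An episode then depends on $v$ only through at most one draw from $D_{\mu_v}(u)$. This includes the latent value revealed at its end.

\paragraph{Hiding $v$.}
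The \emph{reference run} is the ideal run with $D_{\mu_0}$ in place of $D_{\mu_v}$. It is independent of $v$, so it screens with a sequence near $v$ within $K$ episodes with probability at most $K\nu$. Until it does, (b) lets us couple each of its episodes to the ideal run with failure probability at most $\nu$. By Markov's inequality over $v$, each policy of the reference run finds $v$ with probability at most $2\nu$.

Therefore one of the true policies $\pi_1,\dots,\pi_K$ finds $v$ with probability at most $1/10+4K\nu\le1/2$. By averaging, the same bound holds for some fixed $v$ and fixed offsets. \qed

\subsection{Proof of Theorem~\ref{thm:parity} and Corollary~\ref{cor:cover}}

Use the static guessing problem with $q=1$ and $\sigma_1=\sigma_2=k$, and identify $\U$ with the $k$-subsets of $\{1,\dots,d\}$. Let ``near'' mean equal, so $\nu=1/\binom dk$. Under $\mu_0$, let $g$ be uniform on $\{\pm1\}^d$. Define
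\[
\mu_v(g)=2^{-d}\Big(1+(-1)^{k/2-1}\prod_{i\in v}g_i\Big).
\]
Since $k\ge2$, this distribution has mean zero.

If $u\ne v$, some element of $v$ lies outside $u$, so $(g_i)_{i\in u}$ is uniform under $\mu_v$. Only latent values in $u\cup\{0\}$ survive screening. Their likelihoods and the new belief are functions of $(g_i)_{i\in u}$. Hence $D_{\mu_v}(u)=D_{\mu_0}(u)$, which proves (b).

Let $S_j=g_1+\dots+g_j$ for independent uniform signs. For $u\neq v$, the left side of \eqref{eq:gap} equals $(-1)^{k/2-1}\E[|S_k|g_1\cdots g_k]$. Averaging over the last two signs gives
\[
\E\big[|S_k|g_1\cdots g_k\big]=\tfrac14\E\big[(|S_{k-2}+2|-2|S_{k-2}|+|S_{k-2}-2|)\,g_1\cdots g_{k-2}\big].
\]
Because $S_{k-2}$ is even, the second difference is $4$ when $S_{k-2}=0$ and vanishes otherwise. When $S_{k-2}=0$, the product of signs is $(-1)^{k/2-1}$. The left side of \eqref{eq:gap} is thus
\[
\Pr(S_{k-2}=0)\ge(2k)^{-1/2}\ge(M+1)^{-1/2}\ge(M-1)M^{-3/2}=8d\epsilon .
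\]
Here we used $\binom{2j}{j}4^{-j}\ge1/(2\sqrt j)$ for $j\ge1$; the case $k=2$ is immediate. Lemma~\ref{lem:hidden} gives the theorem. An even $k$ with $|k-d/2|\le1$ gives the bound $\Omega(2^M/\sqrt M)$.

For the corollary, we count beliefs. Prefixes of sequences in $\U$ give at most $(d+1)|\U|$ of them, and sensing gives at most $2^k|\U|$. An abort either leaves the belief unchanged or moves it to one of $d$ vertices. So $B\le(d+1+2^k)|\U|+d$. Take $k$ to be an even integer nearest to $\sqrt M$. Since $|\U|\ge(d/k)^k$, both $2^k$ and every fixed polynomial in $M$ are $|\U|^{o(1)}$. The proposed bound is then at most $|\U|^{1-\lambda+o(1)}$, which contradicts the theorem for large $M$. \qed

\subsection{Proof of Theorem~\ref{thm:code}}

We use the fact that low-density parity-check codes over $\F_q$ approach the Gilbert--Varshamov bound. The matrix $G$ below is the transpose of a parity-check matrix.

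\begin{supplemma}[\cite{gallager,mosheiff}]
Let $q$ be prime and $1/q<\lambda<1$. There are constants $D$ and $\varrho<1$ such that the following holds for infinitely many $m$. Some $G\in\F_q^{m\times n}$ with $n\le\varrho m$ has at most $D$ nonzero entries in each row, and every nonzero $c$ with $c^\top G=0$ has more than $(1-\lambda)m$ nonzero entries.
\end{supplemma}

Fix a prime $q>1/\lambda$ and such a matrix with $m$ large. For each row $i$, choose a set $E_i$ of exactly $D$ columns that contains its support. The column space $\mathrm{Im}\,G$ has at most $q^{\varrho m}$ points. For a small constant $\beta>0$, the Hamming balls of radius $2\beta m$ around these points cover at most half of $\F_q^m$. So a uniform $X\in\F_q^m$ satisfies
\begin{equation}\label{eq:far}
\E\,\mathrm{dist}(X,\mathrm{Im}\,G)\ge\beta m .
\end{equation}

\paragraph{Latent values and screening.}
Let $L\ge4$ be an even constant, chosen below. Put $\kappa=1/(4q^2)$ and $w=1/(m(2L+\kappa q^D))$. The latent values are:
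\begin{itemize}
\item a \emph{key} $(i,j)$ for each $i\le m$ and $j\le L$, with prior $w$;
\item a \emph{check} $(i,\sigma)$ for each $i\le m$ and $\sigma\in\F_q^{E_i}$, with prior $\kappa w$;
\item the value $0$, with prior $mLw$.
\end{itemize}
Thus $M=m(L+q^D)+1$. In screening, the agent keeps or drops each key in turn, and the episode aborts if the true latent value is dropped. It also aborts unless exactly $L/2$ keys are kept in each block $i$, which the state checks with a counter. In screening and decision, any action not described aborts the episode.

A sequence $u\in\U$ is a tuple of $m$ subsets $u_i$ of size $L/2$. Call $u$ and $v$ near if $u_i=v_i$ for more than $(1-\lambda)m$ blocks. A union bound over the set of agreeing blocks allows
\[
\nu=2^m\binom{L}{L/2}^{-(1-\lambda)m}.
\]

\paragraph{The sensor.}
Identify $\F_q$ with $\{0,\dots,q-1\}$. For $g\in\F_q^{m\times L}$, give key $(i,j)$ the real likelihood $\ell_{ij}=(2g_{ij}+1)/q$, and give all other latent values likelihood $1$. Define $X_u(g)\in\F_q^m$ by $X_u(g)_i=\sum_{j\in u_i}g_{ij}$. Under $\mu_0$, $g$ is uniform. Under $\mu_v$, it is uniform on the subspace $\{g:X_v(g)\in\mathrm{Im}\,G\}$.

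The linear forms that vanish on this subspace are $\sum_ic_i\sum_{j\in v_i}g_{ij}$ with $c^\top G=0$. A set of coordinates is uniform under $\mu_v$ exactly when no nonzero such form is supported on it. Since $L/2\ge2$, each single coordinate is uniform, so $\E\ell_{ij}=1$.

A nonzero form supported on the keys kept by $u$ would force $u_i=v_i$ whenever $c_i\ne0$, and then $u$ would be near $v$. So if $u$ is not near $v$, the kept coordinates are uniform under $\mu_v$. They determine the new belief and the likelihoods of all surviving latent values. Hence $D_{\mu_v}(u)=D_{\mu_0}(u)$, which proves (b).

\paragraph{The decision phase.}
For each key $(i,j)$ in turn, the agent reports $\hat g\in\F_q\cup\{\bot\}$. Put $\hat\ell=(2\hat g+1)/q$, or $\hat\ell=0$ for $\bot$. The reward is $\hat\ell/2$ if $\phi=(i,j)$, it is $(1-\hat\ell^2/4)/(mL)$ if $\phi=0$, and it is zero otherwise.

The state accumulates the sum $\hat X_i\in\F_q$ of the reports in the current block, counting $\bot$ as zero. At the end of block $i$, the episode aborts if $\phi$ is a check $(i,\sigma)$ with $\sum_{e\in E_i}G_{ie}\sigma_e\ne\hat X_i$. After all blocks, the agent plays $y_1,\dots,y_n\in\F_q$. Playing $y_e$ aborts the episode if $\phi$ is a check $(i,\sigma)$ with $e\in E_i$ and $\sigma_e\ne y_e$. If $\phi$ is a check and no abort has occurred, a final reward of $1$ is paid. Every latent value earns at most $1$ in total, and $H,N=O_\lambda(M)$.

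\paragraph{The value gap.}
The only new observation in this phase is an abort, after which nothing is earned. Given the posterior, a fixed action sequence is therefore optimal. Let $\ell'_{ij}=\ell_{ij}$ for kept keys and $\ell'_{ij}=0$ for dropped keys. Weighted by the unnormalized posterior, the report for $(i,j)$ earns
\[
w\Big(\frac{\ell'_{ij}\hat\ell}{2}+1-\frac{\hat\ell^2}{4}\Big)=w\Big(1+\frac{(\ell'_{ij})^2}{4}-\frac{(\ell'_{ij}-\hat\ell)^2}{4}\Big).
\]
The checks together earn $\kappa w\,|\{i:(Gy)_i=\hat X_i\}|$.

A false report has $|\ell'_{ij}-\hat\ell|\ge1/q$, so it loses at least $\kappa w$. It affects only one block sum, so it gains at most $\kappa w$ from the checks. Truthful reporting is thus optimal. Maximizing over $y$ gives
\[
J_{\mu_v}(u)=J_0-\kappa w\,\E_{\mu_v}\mathrm{dist}(X_u(g),\mathrm{Im}\,G).
\]
The constant $J_0$ does not depend on $u$ or $v$, because exactly $mL/2$ keys are kept and each $g_{ij}$ is uniform.

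For $u=v$ the distance is zero. If $u$ is not near $v$, then $X_u(g)$ is uniform and \eqref{eq:far} applies. So (a) holds with $2\epsilon=\kappa\beta/(2L+\kappa q^D)$, which does not depend on $m$.

Finally, $\log_2(1/\nu)\ge m\big((1-\lambda)(L-\log_2(L+1))-1\big)$. Choose $L$ so large that the coefficient of $m$ exceeds $(1-2\lambda)(L+q^D)$. Lemma~\ref{lem:hidden} then gives the claim for all large admissible $m$. \qed

\subsection{Proof of Theorem~\ref{thm:merge}}

Use the guessing problem, and let the sensing step send every latent value $i\ge1$ to $1$ and fix $0$. This does not affect $J_\mu$, but the new belief now depends on $g$ only through $\ip ug$. Put
\[
q=\Big\lfloor\big(10^{6}\epsilon M^3\log^{3/2}(1/\epsilon)\big)^{-1/2}\Big\rfloor .
\]
If $q=0$ the claimed bound is zero, so assume $q\ge1$. Then $q+1\le1/\epsilon$. By the pigeonhole principle, some $(\sigma_1,\sigma_2)$ has
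\[
|\U|\ge\frac{(q+1)^d}{(dq+1)(dq^2+1)}\ge\frac{(q+1)^{M-4}}{M^2}.
\]
Let ``near'' mean equal. It suffices to verify (a) and (b) with $\nu=1/|\U|$, and we may assume $|\U|\ge2$. All members of $\U$ have the same Euclidean norm $r\in[1,q\sqrt d]$.

\paragraph{The sensor.}
Put $t=14\sqrt{d\log(q+1)}\ge14$ and $\zeta=\sqrt{2d}\,e^{-t^2/4}=\sqrt{2d}\,(q+1)^{-49d}$. These choices give
\begin{equation}\label{eq:params}
6\zeta\le(q+1)^{-d}\le\nu,\qquad 36t^2r^2\zeta\le1,\qquad 96\,d^{3/2}t^3q^2\epsilon\le96\cdot14^3\cdot10^{-6}<1 .
\end{equation}
For $\xi\in\R^d$, let $g=\xi/t$ if $\|\xi\|_\infty\le t$, and let $g=0$ otherwise. Under $\mu_0$, $\xi$ is standard Gaussian. Expectations without a subscript refer to this law. The event $\mathcal E=\{\|\xi\|_\infty>t\}$ has probability at most $2de^{-t^2/2}=\zeta^2$.

Under $\mu_v$, $\xi$ has density $1+\chi$ relative to the Gaussian, where
\[
\chi(\xi)=\tfrac12\big(e^{-t^2r^2/2}-\cos(t\ip v\xi)\big).
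\]
This is a density because $|\chi|\le1$ and $\E\chi=0$. It is even, so $g$ has mean zero.

\paragraph{Other directions see almost nothing.}
Fix $u\ne v$. Let $Z=\ip u\xi/r$, and let $v^\perp$ be the component of $v$ orthogonal to $u$. Since $\ip uv$ is a nonnegative integer smaller than the integer $r^2$,
\[
\|v^\perp\|_2^2=r^2-\ip uv^2/r^2\ge r^2-\ip uv\ge1 .
\]
Integrating over the Gaussian component orthogonal to $u$ gives
\begin{align*}
\E\big[e^{\mathrm it\ip v\xi}\mid Z\big]&=e^{\mathrm it\ip uvZ/r}\,e^{-t^2\|v^\perp\|_2^2/2},\\
\E\big[\xi_je^{\mathrm it\ip v\xi}\mid Z\big]&=\big(u_jZ/r+\mathrm itv^\perp_j\big)\,e^{\mathrm it\ip uvZ/r}\,e^{-t^2\|v^\perp\|_2^2/2}.
\end{align*}
The function $ye^{-y^2/2}$ decreases for $y\ge1$, and $e^{-t^2/2}\le\zeta$. Therefore
\begin{equation}\label{eq:cond}
|\E[\chi\mid Z]|\le\zeta,\qquad|\E[\xi_j\chi\mid Z]|\le(|Z|+t)\zeta .
\end{equation}

Condition on the initial latent value $j$, and put $g_0=\xi_0=0$. For a measurable set $Y\subseteq\R$, the probabilities of $\ip ug\in Y$ under the two sensors differ by
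\[
\E\big[\chi\,(1+g_j)\,\mathbf 1\{\ip ug\in Y\}\big].
\]
Replacing $g$ by $\xi/t$ changes this by at most $\E[(2+|\xi_j|/t)\mathbf 1_{\mathcal E}]\le3\zeta$, by Cauchy--Schwarz. After the replacement the indicator is a function of $Z$, so \eqref{eq:cond} bounds the absolute value by $\zeta+(1+t)\zeta/t\le3\zeta$. The law of $j$ does not depend on the sensor. Hence the total variation distance in (b) is at most $6\zeta\le\nu$.

\paragraph{The secret direction gains value.}
Let $F(y)=ye^{-y^2/2}$ and $\omega=tr\ge14$. Three integrations by parts give
\[
\int_0^\infty F(y)\cos(\omega y)\,dy=-\frac1{\omega^2}+\frac1{\omega^3}\int_0^\infty F'''(y)\sin(\omega y)\,dy .
\]
Here $F'''(y)=-(y^4-6y^2+3)e^{-y^2/2}$. This Hermite polynomial has Gaussian second moment $24$, so $\int_0^\infty|F'''|\le\sqrt{\pi/2}\sqrt{24}<7$. The left side is therefore at most $-1/(2\omega^2)$. With $Z_v=\ip v\xi/r$,
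\[
\E[|Z_v|\chi]\ge-\tfrac12\E[|Z_v|\cos(\omega Z_v)]\ge\frac{\sqrt{2/\pi}}{4\omega^2}\ge\frac1{6\omega^2}.
\]
Restricting to the complement of $\mathcal E$ lowers $\E[(1+\chi)|Z_v|]$ by at most $2\zeta$, and it cannot raise $\E[(1+\chi)|Z|]$. Together with \eqref{eq:cond}, this gives
\[
\E_{\mu_v}|\ip vg|\ge\frac rt\Big(\sqrt{\tfrac2\pi}+\frac1{6t^2r^2}-2\zeta\Big),\qquad
\E_{\mu_v}|\ip ug|\le\frac rt\Big(\sqrt{\tfrac2\pi}+\zeta\Big).
\]
By \eqref{eq:params}, the difference is at least $1/(12t^3r)\ge1/(12t^3q\sqrt d)\ge8dq\epsilon$. This is \eqref{eq:gap}, and Lemma~\ref{lem:hidden} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:static}}

We first show that samples can be reused across a face. We then find a small class containing an approximation of $f^*$, and run optimistic elimination on it. For $T\subseteq\Phi$, let $X_T$ be the set of $x\ge0$ supported on $T$ with $\|x\|_1\le1$.

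\begin{supplemma}[Reweighting]\label{lem:reweight}
Let $\mathcal W$ be a finite family of regular functions and let $\eta,\theta,\delta\in(0,1]$. In a static BAMDP, consider $n$ transitions from adaptively chosen $(s_i,b_i,a_i)$ with $b_i\ge\theta$ on $T$. Put $w_i=b_i'/b_i$ on $T$ and $w_i=0$ elsewhere. If
\[
n\ge\frac2{\eta^2\theta^2}\Big(M\log\big(1+\tfrac{4M}{\eta\theta}\big)+\log\tfrac{2|\mathcal W|}{\delta}\Big),
\]
then with probability at least $1-\delta$, for all $W\in\mathcal W$ and $x\in X_T$,
\[
\Big|\frac1n\sum_{i=1}^n\big[R(s_i,x,a_i)+W(s_i',x\circ w_i)-\T W(s_i,x,a_i)\big]\Big|\le\eta .
\]
\end{supplemma}

\begin{proof}
Let $\ell(s')$ be the vector of transition densities at $(s_i,a_i)$. Given the observed past, $s_i'$ has density $\ip{b_i}{\ell}$, and $x\circ w_i=x\circ\ell/\ip{b_i}{\ell}$. Where $\ip{b_i}{\ell}=0$ we also have $x\circ\ell=0$. By homogeneity of $W$, each bracket has conditional mean zero.

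Since $w_i\le1/\theta$, each bracket has conditional range at most $1/\theta$ and is $2/\theta$-Lipschitz in $x$. For fixed $W$ and $x$, the Azuma--Hoeffding inequality bounds the probability of a deviation above $\eta/2$ by $2e^{-n\eta^2\theta^2/2}$. Take a union bound over $\mathcal W$ and the points of $X_T$ whose coordinates are multiples of $\eta\theta/(4M)$. Rounding any other $x$ down to such a point changes the average by at most $\eta/2$.
\end{proof}

From now on let $\eta=\epsilon/(10H)$ and $\eta'=\eta/(18H)$, so that $\rho\le\eta'$.

\begin{supplemma}[Small Value Class]\label{lem:class}
There is a family $\mathcal F$ of regular functions $f(z,x)$, depending only on the known cells, the rewards and $\eta$, with $\log|\mathcal F|\le\poly(M,N,H,1/\eta)$ and the following property. For every static BAMDP with these cells and rewards and with $\rho\le\eta'$, some $f^\circ\in\mathcal F$ satisfies $|f^\circ-f^*|\le\eta\|x\|_1$.
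\end{supplemma}

\begin{proof}
Fix a representative $(s_z,a_z)$ of each cell. Given a BAMDP, apply Supp.~Lemma~\ref{lem:reweight} at $(s_z,a_z)$ with the uniform belief, $T=\Phi$, $\theta=1/M$, $\delta=1/2$, accuracy $\eta'$ and $\mathcal W=\{V_{f^*},\|\cdot\|_1\}$. It shows that there is a list of $n_0=\poly(M,1/\eta')$ pairs $(s_i',w_i)$ satisfying its conclusion. By homogeneity the conclusion holds for all $x\ge0$, with error $\eta'\|x\|_1$. In particular, $\frac1{n_0}\sum_i\|x\circ w_i\|_1\le(1+\eta')\|x\|_1$.

Round each $w_i\in[0,M]^\Phi$ down to a vector $\hat w_i$ of multiples of $\eta'$. Call the lists $(C(s_i'),\hat w_i)_{i\le n_0}$, one for each cell, the \emph{description} of the BAMDP. There are at most $\big(2^N(1+M/\eta')^M\big)^{Nn_0}$ descriptions. Each determines, by backward recursion, a function
\[
\hat f(z,x)=R(s_z,x,a_z)+\frac1{n_0}\sum_i\max_{z'\in C(s_i')}\hat f(z',x\circ\hat w_i),
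\]
where an empty maximum is zero.

Let $e_h$ be the least constant with $|\hat f-f^*|\le e_h\|x\|_1$ on the cells of step $h$, and put $e_{H+1}=0$. Lemma~\ref{lem:regular}, the sampling and the rounding each contribute at most $\eta'\|x\|_1$. Hence $e_h\le3\eta'+(1+\eta')e_{h+1}$, which gives $e_h\le9H\eta'=\eta/2$.

So two BAMDPs with the same description have functions $f^*$ within $\eta\|x\|_1$ of each other. For each description that occurs, put into $\mathcal F$ the function $f^*$ of one BAMDP that has it.
\end{proof}

\paragraph{The algorithm.}
Let $\theta=\eta/M$ and $T(b)=\{\phi:b(\phi)\ge\theta\}$. A transition from $(s,b,a)$ with $(s,a)\in z$ belongs to the \emph{bucket} $(z,T(b))$. Each bucket stores its first $n$ transitions and is then \emph{full}. Take $n$ from Supp.~Lemma~\ref{lem:reweight} with $\mathcal W=\{V_f:f\in\mathcal F\}$ and failure probability $\delta/(N2^{M+1})$. This $n$ is polynomial in the stated parameters.

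Call $f\in\mathcal F$ \emph{consistent} if, for every full bucket $(z,T)$ and every $x\in X_T$,
\[
\Big|f(z,x)-\frac1n\sum_{i=1}^n\big[R(s_i,x,a_i)+V_f(s_i',x\circ w_i)\big]\Big|\le4\eta .
\]
Before each episode, choose a consistent $f$ that maximizes $V_f(s_1,b_1)$, or any $f$ if none is consistent. During the episode, play at $(s,b)$ an action whose cell attains $V_f(s,b)$. After $K=\lceil10nN2^M/\epsilon\rceil$ episodes, return the uniform mixture of the policies played.

\paragraph{Analysis.}
With probability at least $1-\delta/2$, the conclusion of Supp.~Lemma~\ref{lem:reweight} holds for every bucket that fills. (If a bucket does not fill, extend its martingale by zeros.) Assume this event.

The function $f^\circ$ is always consistent. Indeed, we can pass from $f^\circ$ to $f^*$, then to $\T V_{f^*}$, then to $\T V_{f^\circ}$, and then to the sample average, at a cost of at most $\eta$ each time. The chosen $f$ therefore has $V_f(s_1,b_1)\ge V^*(s_1,b_1)-\eta$.

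Suppose that $(s,b,a)$ belongs to a full bucket $(z,T)$. Let $x$ be $b$ with its entries outside $T$ set to zero, so $\|b-x\|_1\le\eta$. Then
\[
f(z,b)\le f(z,x)+\eta\le\frac1n\sum_i\T V_f(s_i,x,a_i)+6\eta\le\T V_f(s,x,a)+7\eta\le\T V_f(s,b,a)+7\eta .
\]
The four steps use Lipschitz continuity, consistency with reweighting, Lemma~\ref{lem:regular}, and monotonicity. In any other bucket, $f(z,b)-\T V_f(s,b,a)\le1$.

For the greedy policy $\pi_k$, telescoping gives
\[
V_f(s_1,b_1)-V^{\pi_k}(s_1,b_1)=\E_{\pi_k}\sum_{h=1}^H\big[f(z_h,b_h)-\T V_f(s_h,b_h,a_h)\big].
\]
So the loss of $\pi_k$ is at most $8H\eta+\E_{\pi_k}Y_k$, where $Y_k\in[0,H]$ counts the visits of episode $k$ to buckets that are not full. A bucket is visited at most once per episode, so $\sum_kY_k\le nN2^M$. By Azuma--Hoeffding, except with a further probability $\delta/2$, the average loss is at most
\[
8H\eta+\frac{nN2^M}{K}+H\sqrt{\frac{\log(2/\delta)}{2K}}\le\epsilon .
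\]
The last step uses $K\ge n\ge2\eta^{-2}\log(2/\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:maxplus}}

Here $\eta=\epsilon/(5H)\ge\rho$. Counting lattice points gives
\[
|\Grid|=\binom{\lfloor2M/\sqrt\eta\rfloor+M}{M}\le\big(e(1+2/\sqrt\eta)\big)^M\le(405H/\epsilon)^{M/2}.
\]
Put $\Xi=27MN|\Grid|/\epsilon$, $n=\lceil\eta^{-2}\log(\Xi/\delta)\rceil$ and $K=\lceil25MnN|\Grid|/\epsilon\rceil$. This $K$ has the stated order.

\paragraph{Approximation.}
Define $m^*(z,p)=\min_b[f^*(z,b)+\psi_p(b)]$, where the minimum is over beliefs. We claim that for every cell $z$ and belief $b$,
\begin{equation}\label{eq:approx}
f^*(z,b)\le\max_{p\in\Grid}\big[m^*(z,p)-\psi_p(b)\big]+\eta .
\end{equation}
By regularity, $f^*(z,\cdot)$ has a subgradient $\alpha\in[0,1]^M$ at $b$. Round $b+\alpha/M$ down to a point $p\in\Grid$. The error $\Delta=b+\alpha/M-p$ has $\|\Delta\|_2^2\le\eta/M$. For every belief $\tilde b$,
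\[
f^*(z,\tilde b)+\psi_p(\tilde b)-f^*(z,b)-\psi_p(b)\ge M\ip{\Delta}{\tilde b-b}+\tfrac M2\|\tilde b-b\|_2^2\ge-\tfrac M2\|\Delta\|_2^2\ge-\eta .
\]
Minimizing over $\tilde b$ proves \eqref{eq:approx}.

\paragraph{Concentration.}
For a transition, put $\xi=R(s,b,a)+V^*(s',b')-Q^*(s,b,a)$. Given the observed past, $\xi$ has mean zero and range at most $1$. For a fixed pair $(z,p)$ and a fixed batch number, the probability that the batch fills and has average $\xi$ below $-\eta$ is at most $e^{-2n\eta^2}\le(\delta/\Xi)^2$.

Let $G_k=\sum_hR(s_h,b_h,a_h)$ be the return of episode $k$ in the belief MDP. Its conditional mean is $V^{\pi_k}(s_1,b_1)$. Up to the choice of $\pi_k$, $G_k$ lies in $[0,H]$, and $K\ge25nN\ge H n$. By Azuma--Hoeffding, the event
\[
\sum_kG_k>\sum_kV^{\pi_k}(s_1,b_1)+KH\eta
\]
has probability at most $e^{-2K\eta^2}\le(\delta/\Xi)^2$. There are at most $N|\Grid|K/n+1\le\Xi^2$ bad events in all, so with probability at least $1-\delta$ none occurs. Assume this.

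\paragraph{Optimism.}
We show by induction over episodes that $m\ge m^*+\eta$. Initially this holds because $\psi_p\le\frac M2(\|b\|_2^2+\|p\|_2^2)\le5M/2$ and $f^*\le1$.

While it holds, \eqref{eq:approx} gives $\tilde V\ge V_{f^*}\ge V^*\ge0$. Every target added to the batch of $(z,p)$ is then nonnegative, and by Lemma~\ref{lem:regular} it satisfies
\[
y\ge Q^*(s,b,a)+\psi_p(b)+\xi\ge m^*(z,p)-\rho+\xi .
\]
This is true at whichever belief $b$ the sample was taken. The next update is thus at least $m^*-\rho-\eta+3\eta\ge m^*+\eta$.

\paragraph{Telescoping.}
At each step, $\tilde V(s_h,b_h)-R(s_h,b_h,a_h)-\tilde V(s_{h+1},b_{h+1})=m(z_h,p_h)-y_h$. Since $m$ is fixed during an episode,
\[
V^*(s_1,b_1)-G_k\le\sum_{h=1}^H\big[m(z_h,p_h)-y_h\big].
\]
Sum over episodes and group the terms by $(z,p)$. During the first batch of a pair, the terms $m(z,p)$ total at most $5Mn$. During a later batch with $n'\le n$ visits, they total at most $3\eta n'$ plus the sum of the targets of the preceding batch, because targets are nonnegative. Those targets cancel against the terms $-y_h$. Hence
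\[
KV^*(s_1,b_1)-\sum_kG_k\le3\eta HK+5MnN|\Grid| .
\]
The returned mixture therefore loses at most $3H\eta+5MnN|\Grid|/K+H\eta\le\epsilon$. \qed

\end{document}
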